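\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{o_\epsilon}
\newcommand{\by}{\bar{\boldsymbol{Y}}}

\begin{document}

\title{Functional-Decode-Forward Achieves the Sum Capacity of an Open Set of Half-Duplex Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete memoryless two-way relay channel with no direct link, operated in two phases with a free time split. We determine its sum capacity for an open set of channels. The uplink is any sufficiently small perturbation of a strictly positive, full-rank finite-field adder channel whose optimal input is uniform. The downlink is stronger than the uplink and has bounded capacity. Our converse allows arbitrary codes and arbitrary relay processing, and shows that functional-decode-forward with nested linear codes is optimal. For almost every uplink in the set, the sum capacity is strictly below the cut-set bound. The main step shows that any gain over decoding the sum of the codewords is at most a small multiple of the rate that the relay spends on forwarding noise. We also find the sum capacity for an explicit family of binary erasure uplinks with equally strong downlinks of bounded capacity.
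\end{abstract}

\section{Introduction}

We determine the sum capacity of an open set of half-duplex discrete memoryless two-way relay channels (TWRCs), in which two users with no direct link exchange messages through a relay. The optimal strategy on this set is \emph{functional-decode-forward} (FDF): the relay decodes the sum of the two codewords and broadcasts it. Ong, Kellett, and Johnson~\cite{okj} showed that the uplink need not be additive for this to work. With a common linear code, the relay can decode the sum at rate $I(X_1\oplus X_2;Y)$, where $Y$ is its received signal. They compared this rate with those of other strategies, but gave no converse. We prove a converse against all strategies.

A simple uplink shows what is at stake. Suppose that the relay receives $X_1\oplus X_2$ with probability $0.94$, and receives $X_1$ alone or $X_2$ alone with probability $0.03$ each, always knowing which. FDF carries $0.94$ bit per uplink use in each direction. A user who saw the relay's output could decode $0.97$ bit, which is the cut-set bound. Compress-forward (CF) recovers the difference, but it spends downlink time on describing the channel state. To show that FDF is optimal, one must rule out two possibilities:
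\begin{itemize}
\item some other function of the messages, with some other codes, may be decodable at a higher rate, and
\item the relay may gain rate cheaply by forwarding a little information about its noise, without decoding any function.
\end{itemize}

For finite-field adder channels neither possibility arises, because FDF meets the cut-set bound~\cite{ojk,ng}. For general uplinks, nested linear codes extend the rate in~\cite{okj} to non-uniform inputs~\cite{pp,lim}. Sen, Lim, and Kim~\cite{slk} proved a converse for these random code ensembles, and described the optimization over all codes as seemingly intractable. Khisti, Hern, and Narayanan~\cite{khn} bounded the modulo-sum capacity of the erasure uplink above, and Nair and Wang~\cite{nw} proved converses for the related source coding problem. These works prescribe the function to be decoded. For the half-duplex TWRC itself, complete-decode-forward (CDF), CF, and the cut-set bound are treated in~\cite{kmt,sos}. One-way relay channels with known capacity below the cut-set bound exist~\cite{ary}. We know of no earlier TWRC without direct links whose capacity was determined and lies below the cut-set bound for independent inputs.

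Let $s$ be the information that the relay forwards about its output, given both codewords. We show that, near a regular adder channel, any gain over FDF is at most $\gamma s$, where $\gamma$ can be made as small as we wish. It is essential that this bound be linear in $s$. Blowing-up arguments such as~\cite{wox} lose a term of order at least $\sqrt s$ per letter, which cannot give an exact capacity. With a linear bound, downlink time spent on noise is better given to the uplink.

Our proof uses auxiliary receivers~\cite{gn} and the Csisz\'ar sum identity~\cite{ck}, as does the relay bound of El Gamal, Gohari, and Nair~\cite{egn}. It also compares noisy observations with erasures, as in~\cite{sam}. Two further ideas make the bound tight. First, each auxiliary receiver makes the sum conditionally independent of one user's input, in the manner of Wyner's common information~\cite{wyner}. Second, any failure of one user's code to look memoryless is charged to the information that leaks about the other user's codeword.

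We first prove the capacity theorem near adder channels. We then treat a family of erasure uplinks, including the one above, with explicit constants.

\section{Channel Model}

The users' inputs $X_1,X_2$ take values in a finite field $\mathcal F$ with $q$ elements. We write $X=(X_1,X_2)$, $U=X_1\oplus X_2$, and $\{i,j\}=\{1,2\}$. The uplink is $p^*(y|x)$, the downlink is $p^*(y_1,y_2|x_3)$, and all alphabets are finite. Bold letters denote blocks. Logarithms are natural.

A \emph{half-duplex} code has $n$ uplink uses followed by $m$ downlink uses, where $N=n+m$ and the split is chosen freely. The messages $W_1,W_2$ are independent and uniform, with $\lceil\exp(NR_i)\rceil$ values. User $i$ sends $\bs X_i(W_i)$. The relay sends an arbitrary, possibly random, function $\bs X_3$ of $\bs Y$. User $j$ estimates $W_i$ from $(\bs Y_j,W_j)$. A rate pair is achievable if the average error probability can be made to vanish as $N\to\infty$. In the \emph{full-duplex} model of~\cite{okj}, $N=n=m$ and the relay is strictly causal. In both models a user's input depends only on its message.

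For a relay input distribution $p(x_3)$, let $D_i=I(X_3;Y_j)$. Let $D=\max_{p(x_3)}\min\{D_1,D_2\}$. The half-duplex cut-set bound~\cite{kmt} is
\begin{equation}\label{eq:cut}
R_i\le\min\{\tau I(X_i;Y|X_j,T),\ (1-\tau)D_i\},\qquad i=1,2,
\end{equation}
for some $\tau\in[0,1]$, some $p(x_3)$, and some inputs that are independent given a time-sharing variable $T$.

\begin{definition}
A channel $v(y|u)$ with input alphabet $\mathcal F$ is \emph{regular} if its entries are positive, its rows are linearly independent, and the uniform input attains its capacity $I_0$. An uplink is \emph{$\epsilon$-close} to $v$ if $|p^*(y|x)-v(y|x_1\oplus x_2)|\le\epsilon$ for all $x,y$.
\end{definition}

A binary symmetric channel with crossover probability in $(0,1/2)$ is regular.

\begin{definition}
An uplink is \emph{balanced} if, for independent uniform inputs and $i=1,2$, the quantity $\E[\log p(U|Y)\,|\,X_i=x_i]$ does not depend on $x_i$.
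\end{definition}

For example, $Y=(U\oplus N_0,X_1\oplus N_1,X_2\oplus N_2)$ is balanced whenever the noise is independent of the inputs.

\section{Divergences from a Reference Distribution}

We will compare the actual law $P$ with a fixed single-letter reference law $Q$. Expectations and entropies are under $P$ unless marked otherwise. Define
\[
\Delta(A|B)=\E\log\frac{P(A|B)}{Q(A|B)},\qquad
\imath(A;B|C)=\log\frac{Q(A,B|C)}{Q(A|C)Q(B|C)},
\]
where the conditioning may be absent. For blocks, $Q$ is replaced by its product extension. The divergence $\Delta$ is nonnegative and obeys the chain rule and data processing. Also,
\begin{equation}\label{eq:id}
I(A;B|C)-\E\,\imath(A;B|C)=\Delta(B|A,C)-\Delta(B|C).
\end{equation}
For a further variable $V$, let $\Delta_V(A|B)=\E\log[P(A|B,V)/Q(A|B)]$. This is the average of $\Delta(A|B)$ over the conditional laws given $V$, and it can only increase when $V$ is enlarged. With $\|\cdot\|$ the $\ell_1$ norm, the Pinsker and $\chi^2$ bounds give
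\begin{equation}\label{eq:pinsker}
\tfrac12\|P_A-Q_A\|^2\le\Delta(A)\le\|P_A-Q_A\|^2/\min_aQ(a).
\end{equation}
The following three lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:tel}
Let $V_t=(B^{t-1},A_{t+1}^n)$. For any $J$,
\[
H(\bs A|J)-H(\bs B|J)=\sum_t[H(A_t|J,V_t)-H(B_t|J,V_t)].
\]
Hence $\Delta(\bs A)-\Delta(\bs B)=\sum_t[\Delta_{V_t}(A_t)-\Delta_{V_t}(B_t)]$. In particular, let $\bs A,\bs B$ be outputs of memoryless channels with a common input. If $\Delta(A)\le\Delta(B)$ for every single-letter input law, then $\Delta(\bs A)\le\Delta(\bs B)$. The channels and references may vary with $t$.
\end{lemma}
\begin{IEEEproof}
The $t$-th summand is $H(B^{t-1},A_t^n|J)-H(B^t,A_{t+1}^n|J)$, so the sum telescopes. For the last claim, conditioning on $V_t$ changes the input law at time $t$ but not the channels.
\end{IEEEproof}

Let $\bs X^{[\theta]}$ denote $\bs X$ with each letter revealed with probability $\theta$ and otherwise erased, independently of everything else.

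\begin{lemma}\label{lem:era}
The ratio $\Delta(\bs X^{[\theta]}|\bs A)/\theta$ is nondecreasing in $\theta$, and is at least $\sum_t\Delta(X_t|A_t)$.
\end{lemma}
\begin{IEEEproof}
By the chain rule the ratio equals $\sum_t\Delta_{V_t}(X_t|A_t)$, where $V_t$ consists of $\bs A$ and the first $t-1$ letters of $\bs X^{[\theta]}$. Increasing $\theta$ enlarges $V_t$.
\end{IEEEproof}

\begin{lemma}\label{lem:tan}
If $|Q(a|b)/Q(a)-1|\le\xi$ for all $a,b$, then every $P$ satisfies
\[
\E\,\imath(A;B)-I(A;B)\le\xi\,\|P_A-Q_A\|\,\|P_B-Q_B\|.
\]
\end{lemma}
\begin{IEEEproof}
Let $f=\exp(\imath)-1$. By the Donsker--Varadhan inequality and $\log(1+z)\le z$, the left side is at most $\E_{P_A\times P_B}f$. Since $f$ has mean zero in each argument under $Q_A$ and $Q_B$, this equals $\sum_{a,b}(P_A-Q_A)(a)\,(P_B-Q_B)(b)\,f(a,b)$.
\end{IEEEproof}

\section{The Capacity Theorem}

\subsection{Statement of the Results}

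For independent inputs, let $r_i=H(X_i)-H(U|Y)$. Let $\mathcal R$ be the closed convex hull of the pairs $r=(r_1,r_2)$ with both entries positive. The FDF sum rate is
\begin{equation}\label{eq:sigma}
\Sigma=\max_{\tau\in[0,1],\ r\in\mathcal R,\ p(x_3)}\ \sum_{i=1}^2\min\{\tau r_i,(1-\tau)D_i\}.
\end{equation}
Let $I_{\rm u}$ denote $I(U;Y)$ for independent uniform inputs. This is the uplink rate of~\cite{okj}.

\begin{theorem}\label{thm:cap}
Let $v$ be regular and let $I_0<D_-\le D_+<\infty$. There is an $\epsilon>0$ such that the following hold for every uplink $\epsilon$-close to $v$ and every downlink whose two links have capacities at most $D_+$.
\begin{enumerate}
\item[(a)] If $D\ge D_-$, the half-duplex sum capacity is $\Sigma$. For all such uplinks outside a set of Lebesgue measure zero, $\Sigma$ is strictly less than the largest sum rate allowed by \eqref{eq:cut}.
\item[(b)] If the uplink is balanced, the half-duplex equal-rate capacity is $I_{\rm u}D/(I_{\rm u}+D)$.
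\item[(c)] If the uplink is balanced, the downlink bound $R_1=R_2=D$ is achievable in the full-duplex model if and only if $D\le I_{\rm u}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some upper bound on the downlink is necessary. As $D\to\infty$, the relay can forward its whole observation in negligible time, and so approach the cut-set bound.
\end{remark}

The converse rests on an inequality about the uplink alone. For weights $\mu=(\mu_1,\mu_2)$ with $\mu_1+\mu_2=1$, define
\begin{equation}\label{eq:theta}
\Theta(\mu)=\max_{p_1(x_1)p_2(x_2)}\{\mu_1H(X_1)+\mu_2H(X_2)-H(U|Y)\}.
\end{equation}

\begin{theorem}\label{thm:ineq}
Let $v$ be regular, and let $\mu_0\in(0,1/2]$ and $\gamma>0$. There is an $\epsilon>0$ such that the following holds for every uplink $\epsilon$-close to $v$ and every $\mu$ with $\mu_1,\mu_2\ge\mu_0$. For every $n$, all independent $\bs X_1,\bs X_2$, and every $J$ such that $\bs X-\bs Y-J$ is a Markov chain,
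\begin{equation}\label{eq:main}
\mu_1I(\bs X_1;J|\bs X_2)+\mu_2I(\bs X_2;\bs Y|\bs X_1)\le n\Theta(\mu)+\gamma I(J;\bs Y|\bs X).
\end{equation}
The same holds with the users exchanged. If the uplink is balanced, $\Theta(\mu)$ may be replaced by $I_{\rm u}$.
\end{theorem}

\begin{remark}
In \eqref{eq:main}, one user is given the relay's entire observation. This is what allows unequal downlinks in Theorem~\ref{thm:cap}. If the relay reliably decodes some function of the messages and $J$ is its estimate, the last term is $o(n)$. So no other choice of function improves on $\Theta(\mu)$ either.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ineq}}

We choose positive parameters
\[
\alpha_2,\ \alpha_1,\ \beta_1,\ \beta_2,\ \kappa,\ \epsilon
\]
in this order, each sufficiently small in terms of $v,\mu_0,\gamma$ and the earlier ones. The positive constants $c,C$ depend only on $v$ and may change from line to line. The symbol $\oo$ denotes a quantity that tends to zero with $\epsilon$ when the other parameters are fixed, uniformly in $\mu$, $n$, and $P$. Let $s=I(J;\bs Y|\bs X)$.

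\subsubsection{The Reference Distribution}

When $\epsilon=0$, the objective in \eqref{eq:theta} equals $I(U;Y)-\sum_i\mu_i[H(U)-H(X_i)]$. Here $H(U)\ge H(X_i)$, and $I(U;Y)$ is strictly concave in the law of $U$. So the only maximizer is the pair of uniform inputs. By compactness, every maximizer for small $\epsilon$ satisfies $p_i(x_i)=1/q+\oo$. Fix a maximizer. For the last assertion of the theorem, take $p_1,p_2$ uniform instead.

Let $Q(x,y)=p_1(x_1)p_2(x_2)p^*(y|x)$, and define
\[
g(x)=\sum_yp^*(y|x)\log Q(u|y)-\mu_1\log p_1(x_1)-\mu_2\log p_2(x_2),
\]
where $u=x_1\oplus x_2$. Then $\Theta\triangleq\E_Q\,g$ is $\Theta(\mu)$, or $I_{\rm u}$ in the balanced case. Moreover,
\begin{equation}\label{eq:stat}
\E_Q[g|X_1]=\E_Q[g|X_2]=\Theta,\qquad g(x)=\Theta+\oo.
\end{equation}
The first part is stationarity at an interior maximizer, or the definition of balance. The second holds because every row of $v$ has divergence $I_0$ from the capacity-achieving output law.

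\subsubsection{The Auxiliary Receivers}

We first enlarge the relay's output to $\bar Y=(Y,G)$, where $G\in\mathcal F$ is generated according to
\[
Q(G=a|x,y)=\tfrac1q+\kappa\big[\mathbf 1(a=x_1)-Q(X_1=a|u,y)\big].
\]
Under $Q$, $G$ is independent of $(U,Y)$, so $Q(u|\bar y)=Q(u|y)$. The variable $J$ is still generated from $\bs Y$. Hence $\bs X-\by-J$ is a Markov chain and $I(J;\by|\bs X)=s$.

Next, for $i=1,2$, define $A_i\in\mathcal F$ by $Q(a,u,x_j)=\frac1qQ(u|a)Q(x_j|a)$, where
\begin{align*}
Q(u|a)&=Q(u)+\alpha_i\big[\mathbf 1(u=a)-\tfrac1q\big],\\
Q(x_j|a)&=p_j(x_j)+\frac q{\alpha_i}\big[Q(U=a,X_j=x_j)-Q(U=a)p_j(x_j)\big].
\end{align*}
The last bracket is $\oo$, so these are probability distributions. Both brackets sum to zero over $a$. Expanding the product therefore shows that the marginal of $(U,X_j)$ is the correct one. Since $(U,X_j)$ determines $X$, we have defined a channel from $X$ to $A_i$, and
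\begin{equation}\label{eq:A}
Q(a|x)=\tfrac1q+\alpha_i\big[\mathbf 1(a=u)-\tfrac1q\big]+\oo.
\end{equation}
Let $B_i$ equal $X_j$ with probability $\beta_i$, and be uniform on $\mathcal F$ otherwise. Put $Z_i=(A_i,B_i)$. All these outputs are generated memorylessly. Given $\bs X$, the blocks $\bs A_1,\bs B_1,\bs A_2,\bs B_2$ are independent of each other and of $(\by,J)$.

Under $Q$, $U-Z_i-X_j$ is a Markov chain. Consequently
\begin{equation}\label{eq:mid}
\imath(X;Z_i|U)-\imath(X_j;Z_i)=\log\frac{p_j(X_j)}{Q(X_j|U)}=\log\frac{Q(U)}{p_i(X_i)}.
\end{equation}

\subsubsection{A Single-Letter Inequality}

Let $P$ be any law of $(X,\bar Y)$, not necessarily consistent with the uplink. Generate $Z_1,Z_2$ from $X$ through their channels. For $Z\in\{Z_1,Z_2,\bar Y\}$, define
\begin{equation}\label{eq:Phi}
\Phi(Z)=I(X;Z)-\E\,\imath(X;Z|U)=I(U;Z)+\Delta(Z|X)-\Delta(Z|U),
\end{equation}
where the second form follows from \eqref{eq:id}.

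\begin{lemma}\label{lem:single}
For every such $P$,
\begin{gather}
\Phi(Z_1)\le\Phi(Z_2),\label{eq:s1}\\
\Phi(Z_2)-\Phi(\bar Y)+\mu_2I(X;\bar Y|X_1)\le\gamma\Delta(\bar Y|X).\label{eq:s2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $u^*$ be a most likely value of $U$, and put
\[
e=P(U\ne u^*),\qquad d=\sum_uP(u)\|P_{X|u}-Q_{X|u}\|^2,\qquad\delta=\Delta(\bar Y|X).
\]
Every entry of the channel to $Z_i$ is within $C\alpha_i$ of $q^{-2}$. Bounding $I(U;Z_i)$ by the average divergence of $P_{Z_i|u}$ from $P_{Z_i|u^*}$ gives $I(U;Z_i)\le C\alpha_ie$. Given $U$, the input $X_j$ determines $X$, so \eqref{eq:pinsker} gives $\Delta(Z_i|U)\ge\Delta(B_i|U)\ge\beta_i^2d/2$. As $\Delta(Z_i|X)=0$,
\begin{equation}\label{eq:up}
\Phi(Z_i)\le C\alpha_ie-\beta_i^2d/2.
\end{equation}

Now let $(Z,\xi)$ be $(Z_2,\beta_2)$ or $(\bar Y,\kappa)$. By \eqref{eq:A} and the positivity of $v$, we have $|Q(z|x)/Q(z|u)-1|\le C\xi$ whenever $u=x_1\oplus x_2$. Pinsker's inequality and the triangle inequality give
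\begin{equation}\label{eq:tv}
\sum_uP(u)\|P_{Z|u}-Q_{Z|u}\|^2\le4\Delta(Z|X)+C\xi^2d.
\end{equation}
Let $\ell$ be the least distance between two of the laws $Q_{Z|u}$. At most one of them is at distance less than $\ell/2$ from $P_Z$. Therefore
\begin{equation}\label{eq:sep}
\ell^2e/4\le\sum_uP(u)\|Q_{Z|u}-P_Z\|^2\le4I(U;Z)+8\Delta(Z|X)+C\xi^2d.
\end{equation}
For $Z=Z_2$ we have $\ell\ge\alpha_2$. Also $\Delta(Z_2|U)\le C\beta_2^2d$, by \eqref{eq:pinsker} and \eqref{eq:tv}. Hence $\Phi(Z_2)\ge c\alpha_2^2e-C\beta_2^2d$. With \eqref{eq:up}, this proves \eqref{eq:s1} once $\alpha_1$ is small relative to $\alpha_2^2$ and $\beta_2$ is small relative to $\beta_1$.

For $Z=\bar Y$ we have $\ell\ge c$, so \eqref{eq:sep} gives
\begin{equation}\label{eq:low}
I(U;\bar Y)\ge ce-2\delta-C\kappa^2d.
\end{equation}
Applying Lemma~\ref{lem:tan} conditionally on each $u$, and using \eqref{eq:tv}, gives
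\begin{equation}\label{eq:t1}
\E\,\imath(X;\bar Y|U)-I(X;\bar Y|U)\le C\kappa(d+\delta).
\end{equation}
We also apply Lemma~\ref{lem:tan} to $(X_1,\bar Y)$ with the reference $Q(\cdot|u^*)$. The information density of this reference agrees with $\imath(X;\bar Y|U)$ on $\{U=u^*\}$, and both are bounded in absolute value by $C\kappa$. Since $P(u^*)\ge1/q$, \eqref{eq:tv} shows that $\|P_{X_1}-Q_{X_1|u^*}\|^2$ and $\|P_{\bar Y}-Q_{\bar Y|u^*}\|^2$ are at most $C(e+d+\delta)$. Thus
\begin{equation}\label{eq:t2}
\E\,\imath(X;\bar Y|U)-I(X_1;\bar Y)\le C\kappa(e+d+\delta).
\end{equation}

The left side of \eqref{eq:s2} equals $\Phi(Z_2)-\mu_1I(U;\bar Y)$, plus $\mu_1$ times the left side of \eqref{eq:t1}, plus $\mu_2$ times the left side of \eqref{eq:t2}. Put $\omega=\min\{\mu_0,\gamma/4\}$, so that $\mu_1\ge\omega$. By \eqref{eq:up} and \eqref{eq:low}, the total is at most
\[
(C\alpha_2+C\kappa-c\omega)\,e+(C\kappa-\beta_2^2/2)\,d+(2\omega+C\kappa)\,\delta\le\gamma\delta.
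\]
\end{IEEEproof}

\subsubsection{The Relay's Processing}

We return to blocks. For $Z\in\{Z_1,Z_2,\bar Y\}$, let
\[
F(Z)=I(\bs X;J,\bs Z)-\sum_t\E\,\imath(X_t;Z_t|U_t).
\]
We claim that
\begin{gather}
F(Z_1)\le F(Z_2),\label{eq:F1}\\
F(Z_2)+\mu_2I(\bs X;\by|J,\bs Z_2,\bs X_1)\le F(\bar Y)+\gamma s.\label{eq:F2}
\end{gather}

Let $V_t=(J,\bar Y^{t-1},Z_{2,t+1}^n)$ and $k_t=I(\bs X;\bar Y_t|V_t,X_t)\ge0$. Apply Lemma~\ref{lem:tel} twice, conditioning on $J$ and on $(J,\bs X)$. Since $Z_{2t}$ depends on all other variables only through $X_t$,
\begin{equation}\label{eq:hyb}
I(\bs X;\bs Z_2|J)-I(\bs X;\by|J)=\sum_t\big[I(X_t;Z_{2t}|V_t)-I(X_t;\bar Y_t|V_t)-k_t\big].
\end{equation}
Given $\bs X$, the block $\bs Z_2$ is independent of $(J,\by)$. This has two consequences:
\begin{align*}
I(\bs X;\by|J,\bs Z_2,\bs X_1)&\le\sum_t\big[H(\bar Y_t|V_t,X_{1t})-H(\bar Y_t|V_t,\bs X)\big]
=\sum_t\big[I(X_t;\bar Y_t|V_t,X_{1t})+k_t\big],\\
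\sum_t\Delta_{V_t}(\bar Y_t|X_t)&=\sum_tI(V_t;\bar Y_t|X_t)\le\sum_tI(J;\bar Y_t|\bs X,\bar Y^{t-1})=s.
\end{align*}
Apply \eqref{eq:s2} to the conditional law of $(X_t,\bar Y_t)$ given $V_t$, average over $V_t$, and sum over $t$. Since $\mu_2\le1$, the $k_t$ terms can be dropped, and \eqref{eq:F2} follows. For \eqref{eq:F1}, use \eqref{eq:hyb} with the pair $(\bs Z_1,\bs Z_2)$, for which $k_t=0$, and apply \eqref{eq:s1}.

The chain rule and the nonnegativity of mutual information give
\begin{align}
I(\bs X_1;J|\bs X_2)&\le I(\bs X;J,\bs Z_1)-I(\bs X_2;\bs Z_1),\label{eq:u1}\\
I(\bs X_2;\bs Y|\bs X_1)&\le I(\bs X;J,\bs Z_2)-I(\bs X_1;\bs Z_2)+I(\bs X;\by|J,\bs Z_2,\bs X_1).\nonumber
\end{align}
Define the \emph{excess leakage} $L_i=\Delta(\bs Z_i|\bs X_j)-\Delta(\bs Z_i)$, which need not be positive. By \eqref{eq:id} and \eqref{eq:mid},
\begin{equation}\label{eq:split}
I(\bs X;J,\bs Z_i)-I(\bs X_j;\bs Z_i)=F(Z_i)-L_i+\sum_t\E\log\frac{Q(U_t)}{p_i(X_{it})}.
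\end{equation}
Since $\bs X-\by-J$ is a Markov chain and $Q(u|\bar y)=Q(u|y)$,
\begin{equation}\label{eq:FY}
F(\bar Y)=\sum_t\E\log\frac{Q(U_t|Y_t)}{Q(U_t)}-\Delta(\by).
\end{equation}
Combining \eqref{eq:F1}, \eqref{eq:F2}, and \eqref{eq:u1}--\eqref{eq:FY}, the left side of \eqref{eq:main} is at most
\begin{equation}\label{eq:half}
\gamma s+\sum_t\E\,g(X_t)-\Delta(\by)-\mu_1L_1-\mu_2L_2.
\end{equation}
The relay's strategy now enters only through $s$.

\subsubsection{The Users' Codes}

Let $\theta=\alpha_1^2/(32q)$ and $K_i=\Delta(\bs A_i|\bs X_j)$. We prove three comparisons:
\begin{gather}
\Delta(\bs A_i)\le\Delta(\by),\label{eq:c1}\\
\Delta(\bs X_i^{[2\theta]})\le K_i,\label{eq:c2}\\
\Delta(\bs A_i,\bs X_j^{[\theta]})\le2K_i+\Delta(\bs X_j^{[2\theta]}).\label{eq:c3}
\end{gather}

For \eqref{eq:c1}, take any single-letter input law. Let $\nu=P_X-Q_X$, with $U$-marginal $\nu_U$. By \eqref{eq:A} and the linear independence of the rows of $v$,
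\[
\|P_{A_i}-Q_{A_i}\|\le\alpha_i\|\nu_U\|+\oo\|\nu\|,\qquad
\|P_{\bar Y}-Q_{\bar Y}\|\ge c\|\nu_U\|-\oo\|\nu\|.
\]
At $\epsilon=0$, the channel from $(U,X_1)$ to $\bar Y$ is a tensor product of two channels with linearly independent rows. So, for small $\epsilon$, we also have $\|P_{\bar Y}-Q_{\bar Y}\|\ge c_\kappa\|\nu\|$, where $c_\kappa>0$ depends only on $v$ and $\kappa$. It follows that $\|P_{A_i}-Q_{A_i}\|\le C\alpha_i\|P_{\bar Y}-Q_{\bar Y}\|$. By \eqref{eq:pinsker}, $\Delta(A_i)\le\Delta(\bar Y)$, and Lemma~\ref{lem:tel} gives \eqref{eq:c1}.

For \eqref{eq:c2}, condition on $\bs X_j$. This leaves the law of $\bs X_i$ unchanged, because the inputs are independent. For fixed $x_j$ and any law of $X_i$, \eqref{eq:A} gives $\|P_{A_i}-Q_{A_i|x_j}\|\ge(\alpha_1/2)\|P_{X_i}-p_i\|$. By \eqref{eq:pinsker} and $p_i\ge1/(2q)$, the divergence of $P_{A_i}$ from $Q_{A_i|x_j}$ is at least $2\theta\Delta(X_i)=\Delta(X_i^{[2\theta]})$. Lemma~\ref{lem:tel} gives \eqref{eq:c2}.

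For \eqref{eq:c3}, note that $Q(a|x_j)=1/q+\oo$. By Lemma~\ref{lem:tan}, \eqref{eq:id}, and \eqref{eq:pinsker}, every law of $(X_j,A_i)$ satisfies
\[
\Delta(A_i)-\Delta(A_i|X_j)\le\oo\,[\Delta(A_i)+\Delta(X_j)].
\]
Thus $\Delta(A_i)\le2\Delta(A_i|X_j)+\theta\Delta(X_j)$, and
\[
\Delta(A_i,X_j^{[\theta]})=(1-\theta)\Delta(A_i)+\theta\big[\Delta(X_j)+\Delta(A_i|X_j)\big]\le2\Delta(A_i|X_j)+\Delta(X_j^{[2\theta]}).
\]
Apply Lemma~\ref{lem:tel} to $(\bs A_i,\bs X_j^{[\theta]})$ and $\bs X_j^{[2\theta]}$, with independent erasures. The difference of their divergences is at most $2\sum_t\Delta_{V_t}(A_{it}|X_{jt})$. Here $V_t$ is determined by $\bs X_j$, $A_{i,t+1}^n$, and the erasure patterns. Enlarging $V_t$ to these variables bounds the sum by $K_i$, which proves \eqref{eq:c3}.

We can now finish. The block $\bs B_i$ is obtained from $\bs X_j^{[\beta_i]}$ by filling the erasures at random. So Lemma~\ref{lem:era}, \eqref{eq:c2}, and \eqref{eq:c3} give
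\[
\Delta(\bs B_i|\bs A_i)\le\frac{\beta_i}\theta\,\Delta(\bs X_j^{[\theta]}|\bs A_i)\le\frac{2\beta_1}\theta(K_1+K_2).
\]
By the chain rule, $L_i=K_i-\Delta(\bs A_i)-\Delta(\bs B_i|\bs A_i)$. Using \eqref{eq:c1} and taking $\beta_1\le\mu_0\theta/4$, we obtain
\begin{equation}\label{eq:leak}
\Delta(\by)+\mu_1L_1+\mu_2L_2\ge\frac{\mu_0}2(K_1+K_2).
\end{equation}
Since $X_{1t}$ and $X_{2t}$ are independent, \eqref{eq:stat} gives
\[
\E\,g(X_t)-\Theta=\sum_x(P_{X_{1t}}-p_1)(x_1)\,(P_{X_{2t}}-p_2)(x_2)\,[g(x)-\Theta]\le\oo\,[\Delta(X_{1t})+\Delta(X_{2t})].
\]
By Lemma~\ref{lem:era} and \eqref{eq:c2}, the sum of these terms over $t$ is at most $\oo\,(K_1+K_2)/(2\theta)$. For small $\epsilon$ this is no larger than the right side of \eqref{eq:leak}. So \eqref{eq:half} is at most $n\Theta+\gamma s$. The hypotheses are symmetric in the users, so the exchanged inequality also holds. \hfill$\blacksquare$

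\subsection{Proof of Theorem~\ref{thm:cap}}

\subsubsection{Achievability}

This part is known.

\noindent{\bf Uplink:} Fix independent inputs with $r_1,r_2>0$. By~\cite[Theorem 1]{lim}, for any rates below $r_1$ and $r_2$, there are one-to-one encoders, built from nested linear codes, for which the relay decodes $\bs X_1\oplus\bs X_2$ with vanishing error probability. Time sharing approaches every $r\in\mathcal R$.

\noindent{\bf Downlink:} As in~\cite{tuncel}, assign an independent random codeword to each possible sum. User $j$ knows $\bs X_j$, so it has one candidate sum for each value of $W_i$. Joint typicality decoding succeeds if $R_i<(1-\tau)D_i$.

This achieves $\Sigma$. Uniform inputs give the rate in (b), and~\cite[Theorem 1]{okj} gives the ``if'' part of (c).

\subsubsection{An Outer Bound}

Choose $\mu_0>0$ so that
\begin{equation}\label{eq:mu0}
(1+2\mu_0)I_0<\frac{2I_0D_-}{I_0+D_-},
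\end{equation}
and put $\gamma=I_0/(2D_+)$. Take $\epsilon$ small enough for Theorem~\ref{thm:ineq}, and small enough that $\Theta(\mu)\ge I_{\rm u}\ge I_0/2$. Call $\mu$ \emph{admissible} if $\mu_1,\mu_2\ge\mu_0$.

Consider a sequence of reliable codes. Let $J_i=\bs Y_j$ and $s_i=I(J_i;\bs Y|\bs X)$. In both models, $\bs X-\bs Y-J_i$ is a Markov chain. Evaluate $D_i$ at the time-averaged law of $X_3$. Fano's inequality and the memorylessness of the downlink give
\begin{equation}\label{eq:fano}
NR_i\le I(\bs X_i;J_i|\bs X_j)+o(N),\qquad I(\bs X_i;J_i|\bs X_j)+s_i\le I(\bs Y;J_i)\le mD_i.
\end{equation}
Also, $I(\bs X_i;J_i|\bs X_j)\le I(\bs X_i;\bs Y|\bs X_j)\le n(I_0+\oo)$.

In the half-duplex model, pass to a subsequence along which $n/N\to\tau_0$ and the law of $X_3$ converges. Let $\sigma=\min_i[(1-\tau_0)D_i-R_i]\ge0$. Apply Theorem~\ref{thm:ineq} with $J=J_i$ for the minimizing $i$. This gives $\mu\cdot R\le\tau_0\Theta(\mu)+\gamma\sigma$ for all admissible $\mu$.

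We now move the spare downlink time to the uplink. Put $\tau=\tau_0+\sigma/D_+\le1$. Since $D_i\le D_+$ and $\gamma D_+\le\Theta(\mu)$,
\begin{equation}\label{eq:outer}
R_i\le(1-\tau)D_i,\qquad R_i\le\tau(I_0+\oo),\qquad\mu\cdot R\le\tau\Theta(\mu)\quad\text{for all admissible }\mu.
\end{equation}
For a balanced uplink the same argument applies with $I_{\rm u}$ in place of $\Theta(\mu)$. Equal rates then satisfy $R\le\min\{\tau I_{\rm u},(1-\tau)D\}$, which proves (b). In the full-duplex model, \eqref{eq:fano} and Theorem~\ref{thm:ineq} give $R\le I_{\rm u}+\gamma(D-R)$, which proves (c).

\subsubsection{The Sum Capacity}

For $\lambda\in[0,1]^2$, let $h(\lambda)=\max_{r\in\mathcal R}\lambda\cdot r$. Fix the law $p(x_3)$ in \eqref{eq:outer}, and let $\Sigma_p\le\Sigma$ be the maximum in \eqref{eq:sigma} for this law. Write each minimum in \eqref{eq:sigma} as a minimum over $\lambda_i\in[0,1]$ of $\lambda_i\tau r_i+(1-\lambda_i)(1-\tau)D_i$. The set of pairs $(\tau r,1-\tau)$ is convex and compact, so the minimax theorem gives
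\begin{equation}\label{eq:minimax}
\Sigma_p=\min_{\lambda\in[0,1]^2}\max\Big\{h(\lambda),\ \sum_i(1-\lambda_i)D_i\Big\}.
\end{equation}
Let $\lambda$ be a minimizer. By \eqref{eq:outer}, $\sum_i(1-\lambda_i)R_i\le(1-\tau)\Sigma$. It remains to show that $\lambda\cdot R\le\tau\Sigma$.

Suppose first that $\lambda_1,\lambda_2\ge2\mu_0$. Then $\mu=\lambda/(\lambda_1+\lambda_2)$ is admissible. The maximizers in \eqref{eq:theta} are nearly uniform, so they have $r_1,r_2>0$. Hence $h(\lambda)=(\lambda_1+\lambda_2)\Theta(\mu)$, and $\lambda\cdot R\le\tau h(\lambda)\le\tau\Sigma$.

Otherwise $\lambda\cdot R\le\tau(1+2\mu_0)(I_0+\oo)$. Uniform inputs show that $\Sigma\ge2I_0D_-/(I_0+D_-)-\oo$. By \eqref{eq:mu0}, we again have $\lambda\cdot R\le\tau\Sigma$ for small $\epsilon$. So $R_1+R_2\le\Sigma$ in both cases.

\subsubsection{The Gap to the Cut-Set Bound}

Take an optimal $p(x_3)$ and a saddle point $(\tau,r;\lambda)$ for \eqref{eq:minimax}. Since $\Sigma>0$, we have $0<\tau<1$, and so $\lambda\cdot r=h(\lambda)=\Sigma$. The second case above is impossible, because there $h(\lambda)\le(1+2\mu_0)(I_0+\oo)<\Sigma$. So $r$ is a mixture of pairs that attain \eqref{eq:theta} for an admissible $\mu$. Their input laws are positive, and each satisfies
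\[
I(X_i;Y|X_j)-r_i=I(U;X_j|Y).
\]
If the right side vanishes for a positive product input, then for any two outputs $y\ne y'$ the matrix $p^*(y|x)/p^*(y'|x)$, indexed by $(u,x_j)$, has rank one. This is a nontrivial polynomial condition on the uplink, so it holds only on a null set. Outside the two null sets for $j=1,2$, both uplink terms in \eqref{eq:cut} strictly exceed $\tau r_i$. Decreasing $\tau$ slightly then gives a cut-set sum rate strictly above $\Sigma$. \hfill$\blacksquare$

\section{Comparison on an Erasure Uplink}

Theorem~\ref{thm:cap} does not give a numerical value of $\epsilon$, and it requires $v$ to be positive. We now use the same method on a family with zero transition probabilities and explicit constants.

\subsection{Channel}

The inputs are binary. An i.i.d.\ state $S$, independent of the inputs, is known only to the relay. Along with $S$, the relay receives
\begin{itemize}
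\item $U$ with probability $\eta$ (state $\oplus$),
\item $X_1$ with probability $\zeta$ (state $1$), or $X_2$ with probability $\zeta$ (state $2$), and
\item nothing with probability $1-\eta-2\zeta$ (state $0$).
\end{itemize}
The case $\eta+2\zeta=1$ is the channel of~\cite{khn}. On--off fading, in which each user's link is on independently with probability $p$, has $\eta=p^2$ and $\zeta=p(1-p)$. The next theorem covers $p\ge0.97$.

\begin{theorem}\label{thm:erasure}
Let $\eta\ge0.94$. Suppose that the two downlinks have the same capacity, $D\le2\eta$ bits, attained by a common input distribution. Then the half-duplex sum capacity is $2\eta D/(\eta+D)$ bits per channel use. It is achieved by FDF with the linear codes of~\cite{okj}.
\end{theorem}

\begin{IEEEproof}
Achievability follows from $I_{\rm u}=\eta$ bits. For the converse, note that $\zeta\le0.03$. Let $Q$ have uniform inputs, and take $\bar Y=Y$. Let $A$ be $U$ passed through a binary symmetric channel with crossover probability $0.15$, and put $\rho=0.7$. Let $Z_i=(A,X_j^{[0.18]})$, so that \eqref{eq:mid} holds. A bit with $\E(-1)^{\rm bit}=b$ has divergence
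\[
\phi(b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}
\]
from the uniform law.

\emph{The relay's processing.} Let $P$ be any law of $(X,S)$ that is absolutely continuous with respect to $Q$. Let $b_i=\E(-1)^{X_i}$, $b_U=\E(-1)^U$, and $w=1-b_U^2$. Since $|b_1\pm b_2|\le1\pm b_U$, we have $|b_1^2-b_2^2|\le w$. Using $1-b_U^{2k}\le kw$,
\begin{equation}\label{eq:ex1}
\Phi(Z_i)\le\phi(\rho)-\phi(\rho b_U)-0.18\,\phi(b_j)\le\tfrac12\rho\tanh^{-1}(\rho)\,w-0.09\,b_j^2\le0.304\,w-0.09\,b_j^2.
\end{equation}
Define $f(\oplus,x)=P_U(u)$, $f(0,x)=1$, and $f(k,x)=2P_{X_k}(x_k)$ for $k=1,2$. The information $I(X;Y)$ is $I(X;S)$ plus the entropy of the received bit given $S$. For each state, bound the divergence of $P_{X|S}$ from $P_X$ below by the corresponding divergence for the received bit. Since $\imath(X;Y|U)=\mathbf 1(S\in\{1,2\})\log2$, this gives $\Phi(Y)\ge-\E\log f(S,X)$. The Donsker--Varadhan inequality and $\log z\le z-1$ then give
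\[
\Phi(Y)+\tfrac12\Delta(Y|X)\ge\tfrac12\big(1-\E_{P_X\times Q_S}f^2\big)=\tfrac38\eta w-\tfrac32\zeta(b_1^2+b_2^2)\ge0.3075\,w-0.09\,b_j^2.
\]
With \eqref{eq:ex1}, we have $\Phi(Z_i)\le\Phi(Y)+\frac12\Delta(Y|X)$. The proof of \eqref{eq:F2}, without the $\mu_2$ term and with $J=J_i$, gives $F(Z_i)\le F(Y)+s_i/2$. By \eqref{eq:u1}--\eqref{eq:FY},
\begin{equation}\label{eq:ex2}
I(\bs X_i;J_i|\bs X_j)\le n\eta\log2+s_i/2-\Delta(\bs Y)-L_i,\qquad i=1,2.
\end{equation}

\emph{The users' codes.} Let $K_i=\Delta(\bs A|\bs X_j)$. The ratio $\phi(\rho b)/\phi(b)$ is a weighted average of the numbers $\rho^{2k}$, and its weights shift to larger $k$ as $|b|$ grows. It therefore lies between $\phi(\rho)/\phi(1)>0.39$ and $\rho^2<\eta$. As in \eqref{eq:c1} and \eqref{eq:c2}, Lemma~\ref{lem:tel} gives $\Delta(\bs A)\le\Delta(\bs Y)$ and $\Delta(\bs X_j^{[0.36]})\le K_j$. Since $A$ and $X_j$ are independent under $Q$, we also have $\Delta(\bs A|\bs X_j^{[0.36]})\le K_i$. By Lemma~\ref{lem:era} and the chain rule,
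\[
\Delta(\bs X_j^{[0.18]}|\bs A)\le\tfrac12\Delta(\bs X_j^{[0.36]}|\bs A)\le\tfrac12\big[K_1+K_2-\Delta(\bs A)\big].
\]
As $L_i=K_i-\Delta(\bs A)-\Delta(\bs X_j^{[0.18]}|\bs A)$, it follows that $L_1+L_2\ge-\Delta(\bs A)\ge-\Delta(\bs Y)$.

Now add the two inequalities \eqref{eq:ex2} and use \eqref{eq:fano}. In bits, with $R=(R_1+R_2)/2$ and $\sigma=(1-\tau_0)D-R\ge0$, we get $R\le\tau_0\eta+\sigma/2$. We may assume $D>0$. Then
\[
\frac R\eta+\frac RD\le1+\frac\sigma{2\eta}-\frac\sigma D\le1.
\]
\end{IEEEproof}

\subsection{Sum Rates}

Take $\eta=0.94$, $\zeta=0.03$, and a noiseless binary downlink. With the time split optimized in each case, the sum rates in bits per channel use are
\begin{itemize}
\item CDF: $2/3\approx0.667$.
\item CF with a lossless description of $\bs Y$: $1.94/(1+H(Y|X_2))\approx0.823$.
\item FDF, which is the sum capacity: $1.88/1.94\approx0.969$.
\item Cut-set bound: $1.94/1.97\approx0.985$.
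\end{itemize}
The gap between FDF and the cut-set bound cannot be reduced by any strategy.

\section{Conclusion}

We have shown that FDF with nested linear codes achieves the half-duplex sum capacity on a neighborhood of every regular adder channel, provided that the downlink is stronger than the uplink and has bounded capacity. Almost everywhere in this neighborhood, the sum capacity is strictly below the cut-set bound. For balanced uplinks in the neighborhood, the linear codes of~\cite{okj} achieve the half-duplex equal-rate capacity. They also attain the full-duplex equal-rate downlink bound whenever any strategy can.

However, we have not determined the whole capacity region, or the full-duplex capacity when the downlink bound is not attainable. Our converse also assumes that the users do not adapt their inputs to the downlink. The reduction to \eqref{eq:half} uses only single-letter conditions on the auxiliary receivers, so it may be useful for uplinks that are further from additive.

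\end{document}
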